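# A Computational Case for Ordinal Peer Evaluation: Learning Monotone Lipschitz Graders at Constant Load

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah et al. proposed axioms for ordinal peer evaluation, proved that no model obeying them has a concave log-likelihood, and asked how hard inference is. We show that the grading process can nevertheless be learned in polynomial time, from a number of reports per student that does not grow with the class size $n$.

In our setting, a report divides a fixed budget among a fixed number $m$ of answers, as a comparison or a ranking does. Skills are unknown and bounded. Each grader follows her own unknown Lipschitz rule, under which improving one answer never helps another. On every assignment with an average of $k$ reports per student, one algorithm predicts the expected reports with mean squared error $\tilde O(k^{-1/(m+2)})$. If the slopes of the rules are bounded away from zero, the error is $\tilde O(k^{-2/(m+2)})$. For large classes, this matches a minimax lower bound that holds even when all skills are known.

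Under the noisy XOR hypothesis, neither monotonicity nor the fixed budget can be dropped. In particular, there is a monotone model of *cardinal* scores on bundles of four for which efficient algorithms need nearly $\sqrt n$ reports per student.

## 1 Introduction

A large online course cannot pay experts to read every answer, so it asks students to evaluate one another. Each student can be given only a limited amount of this work, however large the class becomes. The graders also differ: some are careful, some guess, and some are hostile. A course that relies on them must learn how they behave from few reports each.

Shah et al. [1] argued that students should compare answers instead of scoring them. They modeled the probability that grader $i$ prefers answer $j$ to answer $\ell$ as a function of the three students' skills, subject to three axioms. Their Axiom 2 says that this probability rises with the skill of $j$ and falls with that of $\ell$. They proved that no model satisfying all three axioms is log-concave. They then fitted one such model, the Refereed Bradley-Terry-Luce (RBTL) model, and judged it by its predictions of held-out comparisons. Guarantees for inference were left open.

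The theory developed since then mostly assumes a formula for the graders, or assumes that they are alike. Sharp rates on general comparison graphs are known for identical graders with a known link function [2]. With a known link and a personal scale for each grader, gradient descent converges from a good starting point [3]. With a logistic link and low-rank personal scores, a convex relaxation succeeds under balanced random sampling [4]. Stochastically transitive models [5], and their extension to larger bundles [6], need neither a link nor continuity. Their analyses, however, concern one common rule and uniformly sampled or complete data.

Removing all these restrictions together meets a known obstacle. A report on $m$ answers involves $m+1$ students, so the data are entries of a tensor. Efficient completion of a general three-way tensor appears to need about $n^{3/2}$ entries [7], or $\sqrt n$ per student. Online learning shows the same pattern: constantly many observations per item suffice for two-way interactions, while the general method for higher orders needs polynomially many [8].

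This paper shows that the monotonicity axiom of [1] removes the obstacle for ordinal reports, at every fixed bundle size. Apart from this axiom, we assume only bounded skills and Lipschitz rules. The rules are unknown and may differ between graders, and the assignment may be adversarial and adaptive. To our knowledge, no efficient guarantee at constant load was known for this class, even for pairs. Our target is the one used to compare models in [1], namely prediction of the reports. We do not claim to recover the skills, which an arbitrary assignment need not identify.

Section 2 describes the property that separates ordinal reports from cardinal ones. Section 3 gives the model, the main theorem, the algorithm and the lower bounds. Section 4 concludes. All proofs are in the appendix.

## 2 Cardinal vs. Ordinal Reports

### 2.1 A Fixed Budget

Suppose that a grader receives $m\ge2$ answers. Naming the best one gives it a point and gives the others nothing. Ranking them, as in [9], hands out a fixed list of points by position. After normalization, either report lies in the simplex
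$$\Delta=\Big\{y\in[0,1]^m:\ \textstyle\sum_a y_a=1\Big\}.$$
When a winner is named, the expected report is the full distribution of the outcome. When the answers are ranked, it is the vector of expected points. Cardinal scores lie in $[0,1]^m$ and have no fixed total.

### 2.2 Context Effects

As noted in [1], the treatment of an answer can depend on the answers read alongside it. The natural requirement is that improving an answer should help that answer and should not help the others. This makes sense for both kinds of report.

For ordinal reports, the budget adds a conservation law: what one answer gains, the others lose exactly. For cardinal scores, the others may together lose more. We will see that this difference can decide whether efficient learning at constant load is possible. This is a different issue from the effect of miscalibration on the information in scores, which is studied in [10].

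## 3 Modeling and Inference

### 3.1 The Model

Student $j\in[n]$ has an unknown skill $w_j\in[0,1]$. In round $t=1,\dots,N$, a grader $i_t$ is assigned the answers of students $j_{t1},\dots,j_{tm}$. This task may depend arbitrarily on the skills and on earlier rounds. The algorithm sees the task, issues a forecast $\hat p_t$, and then sees the report $Y_t$. We call $k=N/n$ the *load* and assume $k\ge2$. The work need not be evenly shared.

Grader $i$ has an unknown *perception* $u_i:[0,1]\to[0,1]$ and an unknown *rule* $F_i$ on $[0,1]^m$. Her nominal expected report is
$$\bar p_t=F_{i_t}\big(u_{i_t}(w_{j_{t1}}),\dots,u_{i_t}(w_{j_{tm}})\big).$$
We impose three axioms, with a constant $L\ge1$.

**Axiom A (Fixed budget)** Every report, and every value of $F_i$, lies in $\Delta$.

**Axiom B (Monotonicity)** For $a\neq b$, the coordinate $F_{i,a}(x)$ is non-increasing in $x_b$.

**Axiom C (Bounded sensitivity)** Each $u_i$ is $L$-Lipschitz. For $a\ne b$, $F_{i,a}(x)$ is $L$-Lipschitz in $x_b$.

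For $m=2$, Axiom B is Axiom 2 of [1]. For larger $m$, it is the gross-substitutes form of the simple scalability condition studied in [6]. We call $F$ an *$(L,\mu)$-rule* if it takes values in $\Delta$ and, for all $a\ne b$, raising $x_b$ by $\theta$ lowers $F_a$ by an amount in $[\mu\theta,L\theta]$. The axioms say that each $F_i$ is an $(L,0)$-rule.

Perceptions need not be monotone, so random and malicious graders are allowed. For example, the RBTL probability is $1/(1+e^{-g_i(w_j-w_\ell)})$. With any abilities $|g_i|\le G$, it is obtained from
$$u_i(w)=\frac12+\frac{g_iw}{2G},\qquad F_{i,1}(x)=\frac1{1+e^{-2G(x_1-x_2)}}.$$
Here $\mu>0$ depends only on $G$.

We also allow departures from the model. Let $p_t$ be the actual mean of $Y_t$ given the past and the current task, and define
$$\mathrm{Err}=\frac1N\sum_t\mathbb E\|\hat p_t-p_t\|_2^2,\qquad \xi=\frac1N\sum_t\mathbb E\|p_t-\bar p_t\|_1 .$$
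Thus $\xi=0$ when the model is correct. Put $\Lambda=\log^2k$ if $m=2$, and $\Lambda=1$ if $m\ge3$.

### 3.2 Learning at Constant Load

**Theorem 1** *Fix $m\ge2$. There is a deterministic algorithm, given only $m$, $n$ and $N$ and running in time polynomial in $N$, with the following guarantees under Axioms A–C, for all skills and all assignments.*

*(a) For a constant $C$ depending only on $m$ and $L$,*
$$\mathrm{Err}\le C\big(\Lambda\,k^{-1/(m+2)}+\xi\big).$$

*(b) If every $F_i$ is an $(L,\mu)$-rule with $\mu>0$, then for a constant $C$ depending only on $m$, $L$ and $\mu$,*
$$\mathrm{Err}\le C\big(\Lambda\,k^{-2/(m+2)}+\xi\big).$$

The class size does not appear in either bound. The first consequence concerns the models of [1].

**Corollary 1** *Let $P(i:j>\ell\mid w_i,w_j,w_\ell)$ be any continuous model on $[0,1]^3$ satisfying Axiom 2 of [1]. On data from $P$, and without knowing $P$, the algorithm has $\mathrm{Err}\to0$ as $k\to\infty$. The convergence is uniform over class sizes, skills and assignments.*

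**Corollary 2** *Suppose that $\xi=0$ and that tasks are drawn independently from any one distribution. Then the average of the $N$ forecasting maps used by the algorithm satisfies the bounds of Theorem 1 on a held-out task.*

When graders are honest and answers are anonymous, the forecasts also yield grades. Call a rule *symmetric* if permuting the answers permutes its output.

**Corollary 3** *Suppose that Axioms A–C hold, $\xi=0$, every $u_i$ is non-decreasing, and every $F_i$ is symmetric. Then a linear program turns the forecasts into grades $\hat w_1,\dots,\hat w_n$ with*
$$\frac1N\,\mathbb E\sum_t\sum_{a,b}(p_{ta}-p_{tb})_+\,\mathbf 1\{\hat w_{j_{ta}}\le\hat w_{j_{tb}}\}\le C(m,L)\,\mathrm{Err}^{1/4}.$$

For pairwise comparisons, the left side bounds the excess 0-1 error of the grades on a fresh repetition of the assigned tasks, relative to the best possible predictor.

### 3.3 The Algorithm

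The algorithm never maximizes a likelihood, so the negative result of [1] does not apply to it. It rests on the following structural fact. Let $H=\{p\in\mathbb R^m:\sum_ap_a=1\}$, and let $Q\supseteq\Delta$ consist of the points of $H$ whose first $m-1$ coordinates lie in $[0,1]$.

**Lemma 1** *Let $F$ be an $(L,\mu)$-rule with $\mu>0$. There are functions $\Phi_a:Q\times[0,1]\to[-2m,2m]$, with Lipschitz constant depending only on $m,L,\mu$, such that for all $p\in Q$ and $x\in[0,1]^m$,*
$$\sum_{a=1}^m\big(F_a(x)-p_a\big)\,\Phi_a(p,x_a)\ \ge\ \frac{\|F(x)-p\|_2^2}{8m^3L}.\tag{1}$$

The rule may couple all $m$ answers in a complicated way, yet $\Phi_a$ looks at only one of them. Every wrong forecast is therefore exposed by a test that involves one grader and one answer at a time. Such tests are indexed by a matrix, and an efficient algorithm can pass all of them at once.

Lemma 1 is the main new ingredient, although its proof draws on classical ideas. These are the invertibility of demand under substitution [11], the link between monotonicity and conservation [12], and Kružkov's use of a family of steady states to build entropies [13]. Choosing a forecast that passes a family of tests is defensive forecasting [14], and a similar use of monotonicity underlies the Isotron [15]. Our matrix update is a variant of online matrix prediction [16] with Christiano's log-determinant potential [8].

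**Parameters.** Let $J$ be the least integer with $2^{J(m+2)}\ge k$. For $s=0,\dots,J$, let $G_s$ consist of the points of $Q$ whose first $m-1$ coordinates are multiples of $2^{-s}$. For $q\in G_s$, define
$$\psi_{s,q}(p)=\prod_{a<m}\big(1-2^s|p_a-q_a|\big)_+ .$$
These are the weights of multilinear interpolation, and $\sum_q\psi_{s,q}=1$ on $Q$. Set
$$\omega_s=\frac{2^{\lfloor s(m-2)/4\rfloor}}{Z},\qquad \eta=\frac1{32\lceil\sqrt k\rceil},$$
where $Z$ is chosen so that $\sum_s\omega_s=1$.

Our matrices have one index for each answer $j\in[n]$, and one for each tuple $(i,a,s,q)$ with $i\in[n]$, $a\in[m]$, $0\le s\le J$ and $q\in G_s$. A symmetric matrix $X$ defines a vector $f_t^X(p)\in\mathbb R^m$ by
$$f^X_{t,a}(p)=\sum_{s}\omega_s\sum_{q\in G_s}\psi_{s,q}(p)\,X_{(i_t,a,s,q),\,j_{ta}} .$$

**Procedure.** Start with $M=I$. In round $t$:

1. While some diagonal entry of $M^{-1}$ exceeds $8$, add $1$ to the corresponding diagonal entry of $M$. Then set $W=M^{-1}$.
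2. Forecast a point $\hat p_t\in\Delta$ such that $\langle y-\hat p_t,f_t^W(\hat p_t)\rangle\le\eta$ for all $y\in\Delta$.
3. After seeing $Y_t$, replace $M$ by $M-\eta A_t$. Here $A_t$ is the symmetric matrix with $\operatorname{tr}(A_tX)=\langle Y_t-\hat p_t,f_t^X(\hat p_t)\rangle$ for all symmetric $X$.

### 3.4 Lower Bounds

The rate in Theorem 1(b) cannot be improved, apart from the logarithmic factor at $m=2$.

**Theorem 2** *Let $k\ge2$ be an integer and let $n\ge2m\lceil k^{1/(m+2)}\rceil$. There are skills, and a fixed assignment of $k$ tasks per grader, with the following property. Every estimator, even one that knows the skills and sees all reports, has*
$$\mathrm{Err}\ge c(m)\,k^{-2/(m+2)}$$
*for some choice of symmetric $(1,1/(4m^2))$-rules. Here $c(m)>0$, $u_i(w)=w$, $\xi=0$, and each report names a winner.*

So in the worst case over this class, ignorance of the skills and the restriction to polynomial time together cost at most a factor of order $\Lambda$.

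To show that Axioms A and B are both needed, we use a standard conjecture. It belongs to the family introduced by Feige [17], and is supported by the lower bounds for statistical algorithms in [18]. Related assumptions are used for learning problems in [7, 19].

**Noisy XOR hypothesis.** Fix $d\ge3$, $\beta\in(0,1)$ and $\epsilon>0$. Take $d$ blocks of $\nu$ hidden random signs. Each of $\lceil\nu^{d/2-\epsilon}\rceil$ independent equations lists one uniformly chosen variable from each block, together with a label $z\in\{\pm1\}$. In the *planted* case, the conditional mean of $z$ is $\beta$ times the product of the listed signs. In the *null* case, it is zero. The hypothesis is that no randomized polynomial-time algorithm identifies each case with probability at least $2/3$ for all large $\nu$.

**Theorem 3** *Assume the noisy XOR hypothesis. In each setting below there are a constant $c>0$ and one known, symmetric, Lipschitz model $p_t=P(w_{i_t};w_{j_{t1}},\dots,w_{j_{tm}})$ with the following property. For every $\epsilon>0$, no randomized polynomial-time estimator, even one that sees all reports, has $\mathrm{Err}\le c$ on all sufficiently large instances with load at least $n^{\alpha-\epsilon}$.*

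*(a) (No monotonicity.) Here $m\ge2$ and $\alpha=(m-1)/2$. Reports name a winner, and within each bundle a better answer is strictly more likely to win.*

*(b) (No fixed budget.) Here $m\ge4$ is even and $\alpha=(m-2)/4$. Reports are scores in $[0,1]^m$. Each expected score is non-decreasing in the skill of its own author and non-increasing in the skills of the other authors.*

This difficulty is purely computational. For a known Lipschitz model and a fixed assignment, least squares over a grid of $(\lceil k\rceil+1)^n$ skill vectors has error $O(\log k/k)$, by the usual bound for a finite class.

Part (b) relies on strong context effects. If the expected total score is non-decreasing in every skill, we can give the unused points to a dummy answer, rescale, and apply Theorem 1 with $m+1$ answers. Ordinal reports meet this condition automatically.

## 4 Conclusions

Non-concavity of the likelihood does not prevent efficient learning of ordinal peer evaluation. For Lipschitz graders and any fixed bundle size, monotonicity and a fixed budget give accurate predictions at a load independent of the class size, on every assignment. Under the noisy XOR hypothesis, monotone cardinal scores admit no such guarantee.

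Our constants are far too large to inform a course with four or five evaluations per student. We also do not know the optimal exponent when slopes may vanish, or whether an efficient algorithm can reach error near $1/k$ when all graders follow one Lipschitz model.

## References

[1] N. B. Shah, J. K. Bradley, A. Parekh, M. Wainwright, and K. Ramchandran. A case for ordinal peer-evaluation in MOOCs. 2013.

[2] N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, and M. J. Wainwright. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. arXiv:1505.01462.

[3] T. Jin, P. Xu, Q. Gu, and F. Farnoud. Rank aggregation via heterogeneous Thurstone preference models. arXiv:1912.01211.

[4] D. Park, J. Neeman, J. Zhang, S. Sanghavi, and I. S. Dhillon. Preference completion: Large-scale collaborative ranking from pairwise comparisons. arXiv:1507.04457.

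[5] N. B. Shah, S. Balakrishnan, A. Guntuboyina, and M. J. Wainwright. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Trans. Inform. Theory*, 2017.

[6] A. Pananjady and R. J. Samworth. Isotonic regression with unknown permutations: Statistics, computation, and adaptation. arXiv:2009.02609.

[7] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*, 2016.

[8] P. Christiano. Online local learning via semidefinite programming. arXiv:1403.5287.

[9] K. Raman and T. Joachims. Methods for ordinal peer grading. arXiv:1404.3656.

[10] J. Wang and N. B. Shah. Your 2 is my 1, your 3 is my 9: Handling arbitrary miscalibrations in ratings. arXiv:1806.05085.

[11] S. Berry, A. Gandhi, and P. Haile. Connected substitutes and invertibility of demand. *Econometrica*, 2013.

[12] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*, 1980.

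[13] S. N. Kružkov. First order quasilinear equations in several independent variables. *Math. USSR-Sbornik*, 1970.

[14] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

[15] A. T. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. In *COLT*, 2009.

[16] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

[17] U. Feige. Relations between average case complexity and approximation complexity. In *STOC*, 2002.

[18] V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. In *STOC*, 2015.

[19] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

## Appendix

### A.1 Proof of Lemma 1

We first extend $F$ to $\mathbb R^m$. Let $\bar x$ be the coordinatewise projection of $x$ onto $[0,1]^m$, let $\rho(x_a)=x_a-\bar x_a$, and set
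$$F_a(x)=F_a(\bar x)+L\sum_b\big(\rho(x_a)-\rho(x_b)\big).\tag{2}$$
The extension takes values in $H$. Raising $x_b$ by $\theta$ still lowers every other coordinate of $F$ by an amount in $[\mu\theta,L\theta]$.

Take $x,z\in\mathbb R^m$ and put $d=x-z$. Move from $z$ to $x$ one coordinate at a time. The move in coordinate $b$ changes $F_a$, for $a\ne b$, by $-\lambda_{ab}d_b$ with $\lambda_{ab}\in[\mu,L]$. Since the total is conserved, it changes $F_b$ by $\sum_{a\ne b}\lambda_{ab}d_b$. Hence, for every $S\subseteq[m]$,
$$\sum_{a\in S}\big(F_a(x)-F_a(z)\big)=\sum_{a\in S}\sum_{b\notin S}\big(\lambda_{ba}d_a-\lambda_{ab}d_b\big).\tag{3}$$
The coefficients depend on $x$ and $z$, but not on $S$. The same decomposition gives $\|F(x)-F(z)\|_1\le2mL\|d\|_1$.

There are four steps:

- Step 1: For each $a$, the map $T_a(x)=(F(x),x_a)$ is a bijection from $\mathbb R^m$ to $H\times\mathbb R$ with Lipschitz inverse.
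- Step 2: Each level set of $F$ is a curve that increases in every coordinate.
- Step 3: The sum $\Phi_a(p,v)$ of the coordinates of $T_a^{-1}(p,v)$ lies in $[-2m,2m]$ for $(p,v)\in Q\times[0,1]$.
- Step 4: These functions satisfy (1).

*Proof of Step 1:* Suppose first that $d_a=0$, and apply (3) with $S=\{b:d_b>0\}$. All terms are non-negative, and those whose outside index is $a$ sum to at least $\mu\sum_b(d_b)_+$. Exchanging $x$ and $z$ and adding gives $\mu\|d\|_1\le2\|F(x)-F(z)\|_1$. For general $d$, first move $z_a$ to $x_a$. This yields
$$\|d\|_1\le|d_a|+\frac2\mu\Big(\|F(x)-F(z)\|_1+2mL|d_a|\Big).$$
So the continuous map $T_a$ is injective, has a Lipschitz inverse on its image, and has a closed image. The image is also open, by invariance of domain. It is therefore all of $H\times\mathbb R$. In particular, $\Phi_a$ is well defined and has the stated Lipschitz property.

*Proof of Step 2:* Fix $p\in H$ and take distinct $x,z$ with $F(x)=F(z)=p$. By Step 1, they differ in every coordinate. If $S=\{a:x_a>z_a\}$ were nonempty and proper, the right side of (3) would be positive and the left side zero. So one of the two points exceeds the other in every coordinate.

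It follows that the continuous function $v\mapsto\Phi_1(p,v)$ increases at least as fast as $v$, and so is a bijection of $\mathbb R$. For each $\tau\in\mathbb R$ there is thus exactly one point $\gamma(\tau)$ with $F(\gamma(\tau))=p$ and coordinate sum $\tau$. Each $\gamma_a$ is strictly increasing, and
$$\gamma_a(\Phi_a(p,v))=v,\qquad\sum_b\big(\gamma_b(\tau+\theta)-\gamma_b(\tau)\big)=\theta.\tag{4}$$

*Proof of Step 3:* Let $z=T_a^{-1}(p,v)$, so that $\rho(z_a)=0$. By (2),
$$p_b-p_a=F_b(\bar z)-F_a(\bar z)+Lm\,\rho(z_b).$$
For $p\in Q$ we have $|p_b-p_a|\le m-1$. Hence $|\rho(z_b)|\le1/L\le1$, and $z\in[-1,2]^m$.

*Proof of Step 4:* Put $r=F(x)-p$ and $\tau_a=\Phi_a(p,x_a)$. Define
$$S(\tau)=\{a:\tau_a>\tau\}=\{a:x_a>\gamma_a(\tau)\},\qquad R(\tau)=\sum_{a\in S(\tau)}r_a .$$
Applying (3) with $z=\gamma(\tau)$ and $S=S(\tau)$ shows that $R(\tau)\ge0$. Since $\sum_ar_a=0$, the left side of (1) equals
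$$\sum_ar_a\tau_a=\int_{\mathbb R}R(\tau)\,d\tau.\tag{5}$$

Choose $c$ minimizing $r_c$. Then $r_c\le0$ and $\|r\|_2\le\|r\|_1\le2m|r_c|$. From now on let $z=\gamma(\tau_c)$ and $d=x-z$, so that $d_c=0$. Equation (3) for the set $\{c\}$ reads
$$|r_c|=\sum_{b\ne c}\lambda_{cb}d_b .$$
Fix $\theta>0$ and let $S=S(\tau_c+\theta)$, which does not contain $c$. For $a\in S$ we have $d_a>0$. For $b\notin S$ we have $d_b\le\gamma_b(\tau_c+\theta)-\gamma_b(\tau_c)$, so (4) gives $\sum_{b\notin S}(d_b)_+\le\theta$. Consequently,
$$\sum_{a\in S}\lambda_{ca}d_a\ge|r_c|-L\theta .$$
Now apply (3) with this $z$ and $S$. Among the non-negative terms $\lambda_{ba}d_a$, keep only those with $b=c$. This gives
$$R(\tau_c+\theta)\ge\sum_{a\in S}\lambda_{ca}d_a-(m-1)L\theta\ge|r_c|-mL\theta .$$
Integrating over $0<\theta<|r_c|/(mL)$ shows that (5) is at least $r_c^2/(2mL)\ge\|r\|_2^2/(8m^3L)$. ■

### A.2 Proof of Theorem 1

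Write $\delta=2^{-J}$, so that $\frac12k^{-1/(m+2)}<\delta\le k^{-1/(m+2)}$. Let $[w]_s=2^{-s}\lfloor2^sw\rfloor$.

A *test* is a family of functions $h_{i,a,s,q}:[0,1]\to[-\kappa_s,\kappa_s]$, where $h_{i,a,s,q}(w)$ depends only on $[w]_s$. Its value in round $t$ is the vector $\phi_t$, and its size is the number $B$, defined by
$$\phi_{ta}=\sum_{s,q}\psi_{s,q}(\hat p_t)\,h_{i_t,a,s,q}(w_{j_{ta}}),\qquad B^2=m\sum_s\frac{(2^s+1)^m\kappa_s^2}{\omega_s^3}.$$

There are four steps:

- Step 1: The algorithm is well defined and efficient, and it makes at most $n$ diagonal additions in total.
- Step 2: For every test and every sequence of reports, $\frac1N\sum_t\langle Y_t-\hat p_t,\phi_t\rangle\le192B/\sqrt k$.
- Step 3: Part (b) holds.
- Step 4: Part (a) holds.

*Proof of Step 1:* For positive definite $M$, let
$$\Psi(M)=\operatorname{tr}(M-I)-\log\det M .$$
This potential is non-negative and is initially zero. An addition at index $v$ preserves positive definiteness and changes $\Psi$ by $1-\log(1+(M^{-1})_{vv})<1-\log9<-1$. Each loop of additions therefore ends. When it does, $W$ is positive definite with diagonal at most $8$, so all its entries are at most $8$ in absolute value.

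By Brouwer's theorem, the map sending $p\in\Delta$ to the Euclidean projection of $p+f_t^W(p)$ onto $\Delta$ has a fixed point. At that point the function
$$p\mapsto\max_af^W_{t,a}(p)-\langle p,f_t^W(p)\rangle$$
vanishes. This function is $O_m(2^J)$-Lipschitz. A valid forecast is therefore found by searching a fixed rational grid in $\Delta$ of mesh $\Theta_m(\eta2^{-J})$, which has $k^{O(m)}$ points.

The matrix $A_t$ has zero diagonal, and the absolute values of its entries sum to at most $\|Y_t-\hat p_t\|_1\le2$. Put $E=\eta W^{1/2}A_tW^{1/2}$. Then
$$\|E\|_F^2=\eta^2\operatorname{tr}(WA_tWA_t)\le256\eta^2\le\tfrac14,\qquad\operatorname{tr}E=\eta\operatorname{tr}(A_tW)\le\eta^2,$$
where the last inequality follows from the choice of $\hat p_t$. So $M-\eta A_t$ is positive definite. Since $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$, the update changes $\Psi$ by
$$-\log\det(I-E)\le257\eta^2<1/k .$$
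The $N$ updates raise $\Psi$ by at most $n$ in total. Hence there are at most $n$ additions.

The matrix $M$ has $O_m(n2^{J(m-1)})=O_m(N)$ rows. For rational reports its entries are rationals of polynomial length. The algorithm thus runs in polynomial time.

*Proof of Step 2:* The final matrix is $I+D-\eta\sum_tA_t\succ0$, where $D$ is diagonal and non-negative with trace at most $n$. For every $X\succeq0$, it follows that
$$\eta\sum_t\operatorname{tr}(A_tX)\le\operatorname{tr}X+n\max_vX_{vv}.\tag{6}$$
We may assume $B>0$. Take orthonormal vectors $e_{s,v}$, indexed by $0\le s\le J$ and by the multiples $v$ of $2^{-s}$ in $[0,1]$. Let $X$ be the Gram matrix of the vectors
$$\beta_j=\sqrt B\sum_s\sqrt{\omega_s}\,e_{s,[w_j]_s},\qquad\alpha_{i,a,s,q}=\frac1{\sqrt{B\omega_s^3}}\sum_vh_{i,a,s,q}(v)\,e_{s,v}.$$
Then $X_{(i,a,s,q),j}=h_{i,a,s,q}(w_j)/\omega_s$, so $f_t^X(\hat p_t)=\phi_t$.

We have $\|\beta_j\|^2=B$. Since $|G_s|=(2^s+1)^{m-1}$, we also have $\sum_{a,s,q}\|\alpha_{i,a,s,q}\|^2\le B$ for each $i$. The right side of (6) is therefore at most $3nB$. Dividing by $\eta N$ and using $1/\eta\le64\sqrt k$ proves Step 2.

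Before continuing, we take expectations. Put $r_t=\bar p_t-\hat p_t$. The tests used below are non-random and satisfy $|\phi_{ta}|\le2m$. The vector $\phi_t$ is determined before $Y_t$ is drawn, so Step 2 gives
$$\frac1N\sum_t\mathbb E\langle r_t,\phi_t\rangle\le\frac{192B}{\sqrt k}+2m\xi.\tag{7}$$
Also, since $\|p_t-\bar p_t\|_2^2\le\|p_t-\bar p_t\|_1$,
$$\mathrm{Err}\le\frac2N\sum_t\mathbb E\|r_t\|_2^2+2\xi.\tag{8}$$
Write $c_0=1/(8m^3L)$.

*Proof of Step 3:* Here constants depend on $m,L,\mu$. Let $\Phi_{i,a}$ be given by Lemma 1 for $F_i$. Define $\Phi_{i,a}^{(-1)}=0$ and
$$\Phi^{(s)}_{i,a}(p,w)=\sum_{q\in G_s}\psi_{s,q}(p)\,\Phi_{i,a}\big(q,u_i([w]_s)\big).$$
If $\psi_{s,q}(p)>0$, then $\|p-q\|_1\le2m2^{-s}$. The Lipschitz bounds therefore give
$$\big|\Phi^{(s)}_{i,a}(p,w)-\Phi_{i,a}(p,u_i(w))\big|\le C2^{-s}.\tag{9}$$
Use the test
$$h_{i,a,s,q}(w)=\Phi^{(s)}_{i,a}(q,w)-\Phi^{(s-1)}_{i,a}(q,w).$$
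It depends only on $[w]_s$, and we may take $\kappa_s=C2^{-s}$.

The grids are nested, so interpolation on $G_s$ reproduces both $\Phi^{(s)}_{i,a}(\cdot,w)$ and $\Phi^{(s-1)}_{i,a}(\cdot,w)$. The sum over $s$ telescopes, giving $\phi_{ta}=\Phi^{(J)}_{i_t,a}(\hat p_t,w_{j_{ta}})$. By (1) and (9),
$$\langle r_t,\phi_t\rangle\ge c_0\|r_t\|_2^2-C\delta\|r_t\|_2\ge\frac{c_0}2\|r_t\|_2^2-C'\delta^2.\tag{10}$$

The size of the test satisfies
$$B^2\le CZ^3\sum_s2^{s(m-2)/4}\le C'Z^4 .$$
For $m=2$ we have $Z=J+1$, and for $m\ge3$ we have $Z\le C\delta^{-(m-2)/4}$. In both cases $B\le C\Lambda\delta^{1-m/2}$. As $k^{-1/2}\le C\delta^{1+m/2}$, we obtain $B/\sqrt k\le C\Lambda\delta^2$. Combining (7), (8) and (10) proves (b).

*Proof of Step 4:* Here constants depend only on $m$ and $L$. The function
$$F^0_a(x)=\frac1m\Big(1+x_a-\frac1m\sum_bx_b\Big)\tag{11}$$
takes values in $\Delta$, and all its cross slopes equal $-1/m^2$. So $F_i'=(1-\delta)F_i+\delta F^0$ is an $(L,\delta/m^2)$-rule. Let $\Phi'_{i,a}$ be given by Lemma 1 for $F_i'$. We will use only (1) and the bound $2m$, neither of which involves $\mu$.

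Take $h_{i,a,J,q}(w)=\Phi'_{i,a}(q,u_i([w]_J))$, and set $h=0$ at all other levels. Then $B\le C\delta^{-m/2}\omega_J^{-3/2}$. For $m=2$ we have $\omega_J=1/(J+1)$, and for $m\ge3$ the weight $\omega_J$ is bounded below by a constant. Hence $B/\sqrt k\le C\Lambda\delta$.

Fix $t$ and put $x'_a=u_{i_t}([w_{j_{ta}}]_J)$. Whenever $\psi_{J,q}(\hat p_t)>0$, the vector $F'_{i_t}(x')-q$ is within $C\delta$ of $r_t$. Applying (1) at $(q,x')$ gives
$$\sum_ar_{ta}\,\Phi'_{i_t,a}(q,x'_a)\ge c_0\|r_t\|_2^2-C\delta .$$
Averaging with the weights $\psi_{J,q}(\hat p_t)$ yields $\langle r_t,\phi_t\rangle\ge c_0\|r_t\|_2^2-C\delta$. Now (7) and (8) prove (a). ■

### A.3 Proofs of the Corollaries

*Corollary 1.* Fix $\epsilon\in(0,1)$. Add independent uniform variables on $[0,\epsilon]$ to the two answer skills, project back onto $[0,1]$, and average $P$. For each value of $w_i$, the result and its complement form a $(1/\epsilon,0)$-rule. These rules converge to $P$ uniformly as $\epsilon\to0$. Use them as the nominal model, with $u_i(w)=w$, so that $\xi$ is uniformly small. Apply Theorem 1(a), and let first $k\to\infty$ and then $\epsilon\to0$. ■

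*Corollary 2.* The map from tasks to forecasts in round $t$ depends only on earlier rounds. Its expected error on a fresh task is therefore its expected error in round $t$. Convexity of the squared norm completes the proof. ■

*Corollary 3.* Let $d_{tab}=p_{ta}-p_{tb}$ and $\hat d_{tab}=\hat p_{ta}-\hat p_{tb}$. Choose $\hat w\in\mathbb R^n$ to minimize
$$\sum_{t,a,b}(\hat d_{tab})_+\big(\hat d_{tab}-\hat w_{j_{ta}}+\hat w_{j_{tb}}\big)_+,$$
which is a linear program.

A symmetric rule has $F_a=F_b$ when $x_a=x_b$. Raising $x_a$ from that point shows that, with $K=mL^2$,
$$0\le d_{tab}\le K(w_{j_{ta}}-w_{j_{tb}})\qquad\text{whenever }w_{j_{ta}}\ge w_{j_{tb}}.$$
Evaluate the objective at $Kw$, and consider a term with $\hat d>0$. If $w_{j_{ta}}\ge w_{j_{tb}}$, the term is at most $|\hat d-d|$. Otherwise $d\le0$, and the term is at most $(1+K)|\hat d-d|$. So the minimum is at most $(1+K)\sum|\hat d-d|$.

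At the minimizer, each term with $\hat w_{j_{ta}}\le\hat w_{j_{tb}}$ is at least $\hat d_+^2\ge d_+^2-2|\hat d-d|$. Hence
$$\sum_{t,a,b}(d_{tab})_+^2\,\mathbf 1\{\hat w_{j_{ta}}\le\hat w_{j_{tb}}\}\le(3+K)\sum_{t,a,b}|\hat d_{tab}-d_{tab}| .$$
Take expectations and apply the Cauchy–Schwarz inequality on each side. ■

### A.4 Proof of Theorem 2

Let $K=\lceil k^{1/(m+2)}\rceil$ and $h=1/(mK)$. Divide $[0,1]$ into $mK$ intervals of length $h$, and make each midpoint the skill of at least two students. Consider the $K^m$ cubes whose $a$-th side is one of these intervals inside $[(a-1)/m,a/m]$.

Start from the rule $\frac1{2m}(1,\dots,1)+\frac12F^0$, with $F^0$ as in (11). For grader $i$, on the cube with center $z$, add
$$\frac{\sigma_{i,z}}{4m^2}\Big(\frac h2-\|x-z\|_\infty\Big)(e_1-e_2),$$
where the $\sigma_{i,z}$ are independent uniform signs. Make the corresponding change on every permuted copy of the cube, so that the rule is symmetric. All these cubes have disjoint interiors, and the perturbations vanish on their boundaries. The result is a $(1,1/(4m^2))$-rule whose coordinates are at least $1/(4m)$.

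Spread each grader's $k$ tasks as evenly as possible over the $K^m$ centers. Having two students at each level lets us avoid self-grading. Each center receives at most $K^2$ tasks from each grader.

At a center, flipping the sign moves the expected report by a squared distance $h^2/(8m^4)$. The Kullback–Leibler divergence per report is at most $4m$ times this. So, with the other signs fixed, the two laws of the entire data have divergence at most
$$\frac{K^2h^2}{2m^3}=\frac1{2m^5}\le\frac1{64}.$$
By Pinsker's inequality, any guess of $\sigma_{i,z}$ is wrong with probability at least $1/4$. If an estimate is at least as close to the wrong mean as to the right one, its squared error is at least $h^2/(32m^4)$. Averaging over signs and tasks gives $\mathrm{Err}\ge h^2/(128m^4)$. Finally, $h\ge k^{-1/(m+2)}/(2m)$. ■

### A.5 Proof of Theorem 3

For $s\in[m]$, put $\ell_s^-=(2s-1)/(2m)$ and $\ell_s^+=2s/(2m)$. Let $\chi_s$ equal $-1$ up to $\ell_s^-$, equal $+1$ from $\ell_s^+$ on, and be linear in between. A student of *type $s$ and sign $\pm$* has skill $\ell_s^\pm$. For the grader, write $g=2w_i-1$.

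In both reductions, each variable of the last block becomes a grader. In the planted case, $g$ is the sign of that variable. In the null case, $g=0$. Each equation becomes one task. Let $\pi$ be the product of the signs in the equation in the planted case, and $0$ in the null case. The label then has conditional mean $\beta\pi$. The skills are used only in the analysis, and the reduction does not need to know them.

**Part (a).** Let $x_{(1)}\le\dots\le x_{(m)}$ be the sorted skills in the bundle, and let $\operatorname{clip}$ denote projection onto $[-1,1]$. Define
$$P_a=\frac1m+\frac{2+g\prod_s\chi_s(x_{(s)})}{4m^2}\sum_b\operatorname{clip}\big(2m(x_a-x_b)\big).$$
This is a symmetric Lipschitz probability vector, and $x_a>x_b$ implies $P_a>P_b$.

Take $d=m+1$ and $\beta=1/2$. Each variable in block $s\le m$ becomes a student of type $s$ with that variable's sign. On the task made from an equation,
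$$P_a=\frac1m+\frac{(2+\pi)(2a-m-1)}{4m^2}.$$
Given the label $z$, draw a winner from this formula with $2z$ in place of $\pi$. This is a valid distribution, and the resulting report has exactly the law $P$.

**Part (b).** Let $\vartheta$ equal $0$ up to $\ell_{m-1}^+$, equal $1$ from $\ell_m^-$ on, and be linear in between. For answer $a$, let $y_1\le\dots\le y_{m-1}$ be the sorted skills of the other answers. Define
$$P_a=\frac{\vartheta(x_a)}{2m+2}\Big(m+1+\chi_m(x_a)-\sum_{s<m}\chi_s(y_s)+g\prod_{s\text{ odd}}\chi_s(y_s)\Big).$$
The bracket lies in $[0,2m+2]$. It is non-decreasing in $x_a$, and its slope in each $\chi_s(y_s)$ is at most $-1+1=0$. Order statistics are monotone and Lipschitz, so $P$ has all the stated properties. Scores are independent Bernoulli variables with these means.

Take $d=m/2+1$ and $\beta=1/(m+1)$. A variable of sign $\sigma$ in block $e\le m/2$ becomes two students, who always appear together. The first has type $2e-1$ and sign $\sigma$. The second has type $2e$, with sign $-\sigma$ if $e<m/2$ and sign $\sigma$ if $e=m/2$.

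On every task, the answers of type less than $m$ have mean score $0$. For the answer of type $m$, the linear terms in the bracket cancel, leaving the mean $\frac12+\frac{\pi}{2m+2}$. Giving it the score $(1+z)/2$, and giving the others $0$, simulates the model exactly.

**Conclusion of both parts.** In the null case, every $p_t$ equals one known vector $p^0$. In the planted case, $\|p_t-p^0\|_2=\zeta$ for every $t$, where $\zeta>0$ depends only on $m$.

Suppose that an efficient estimator has $\mathrm{Err}\le\zeta^2/100$. By Markov's inequality, its root mean squared error is below $\zeta/2$ with probability at least $0.9$. Comparing the root mean squared distance between its estimates and $p^0$ with $\zeta/2$ then distinguishes the two cases.

The class has $n=\Theta(\nu)$ students. With $\lceil\nu^{d/2-\epsilon/2}\rceil$ equations, the load exceeds $n^{d/2-1-\epsilon}$ for large $\nu$. Since $d/2-1=\alpha$ in both parts, this contradicts the hypothesis. ■
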